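\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The per Soliton Capacity of the Nonlinear Optical Fibre Channel without a Bandwidth Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information that one soliton can carry over the nonlinear optical fibre channel is determined to first order. The channel is the focusing nonlinear Schr\"odinger equation on a periodic time frame, with distributed amplifier noise. White noise is treated as the limit of a widening Lorentzian spectrum. The input energy $E$ is constrained, while bandwidth and peak power are not. For every fixed fibre with accumulated noise spectral density $N$, a single frequency-keyed soliton is proven to carry $(1+o(1))E/N$ nats as $E\to\infty$, and a matching converse is proven for arbitrary smooth waveforms. The per soliton capacity is thus linear in the signal-to-noise ratio. It follows that the infinite-bandwidth capacity of periodic frames at power $\mathcal P$ is exactly $\mathcal P/N$ nats per unit time, as for the linear Gaussian channel.
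\end{abstract}

\section{Introduction}

A long-haul fibre link combines chromatic dispersion, the Kerr effect and amplified spontaneous emission (ASE) noise. The rates reached by conventional signalling on such a link fall once the launch power is high \cite{Mitra,Essiambre}. A basic question is how much of this loss is due to the signalling and how much to the nonlinear Schr\"odinger equation (NLSE) that governs the fibre.

Most analytical answers concern simplified models. Growth as half the logarithm of the signal-to-noise ratio (SNR) is achievable per sample without dispersion \cite{tdy03}, and in the split-step model with a fixed number of samples \cite{Sefidgaran}. For discretised versions of the NLSE, conservation of energy and of volume gives the upper bound $\log(1+\mathrm{SNR})$ \cite{KYK,YKK}. Kramer \cite{Kramer} showed that per-sample results can misrepresent the underlying waveform channel.

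The noiseless NLSE is solved by the nonlinear Fourier transform (NLFT) \cite{ZS}, which led Hasegawa and Nyu to place information on soliton eigenvalues \cite{Nyu}. Rates for such systems have been computed from perturbative noise models \cite{Meron,YK3,KM}. Shevchenko \emph{et al.} \cite{Source} used the noncentral chi-squared law for the soliton amplitude \cite{FKLT,DTY} to obtain a lower bound of about $\frac12\log\mathrm{SNR}$ per soliton, and later treated two polarisations \cite{Sequel}. That law comes from adiabatic perturbation theory. It leaves out the field that the noise builds up around the soliton, and its use assumes that Gordon--Haus jitter \cite{GH} keeps the pulse in its slot. The rigorous tail estimates of Debussche and Gautier \cite{DG} concern a fixed pulse and vanishing noise.

In this paper we keep the fibre and the noise level fixed, let the energy grow, and work with the noisy NLSE itself. The starting point is the tail of the law used in \cite{Source}. It predicts that noise alone produces a soliton of energy $E$ with a probability that is exponentially small in the SNR. A receiver should then be able to find a transmitted soliton among exponentially many possible locations in time or frequency.

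We prove that this is so, with the best possible exponent. Let $N$ be the accumulated noise spectral density, let $\rho=E/N$, and let $M^*$ be the largest number of messages that can be sent with energy $E$ and a given error probability. Theorem~\ref{th:main} states that, for large $\rho$,
\begin{equation}\label{eq:intro}
\rho-\rho^{9/10}\le \log M^*\le \rho+C\sqrt\rho ,
\end{equation}
and that the lower bound is reached with one soliton per codeword. The leading term is that of the linear Gaussian channel, where it is attained by orthogonal signalling \cite{Golay,PPV}. No smallness of the noise, the nonlinearity or the fibre length is assumed. We know of no published matching bounds for a waveform model that has dispersion, Kerr nonlinearity and distributed noise together. Theorem~\ref{th:amp} also shows that the $\frac12\log\mathrm{SNR}$ growth found in \cite{Source} for amplitude modulation holds for an isolated soliton on this channel.

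The setting has three restrictions. Time is periodic, as in \cite{YKK}, although \eqref{eq:intro} is uniform in the period. White noise means a Lorentzian spectrum whose width tends to infinity after the code has been chosen. Finally, neither the transmitter nor the receiver is limited in bandwidth or peak power.\footnote{Like orthogonal signalling on the linear channel, the codes have vanishing spectral efficiency. Nothing is claimed here about the capacity at a fixed bandwidth.}

The main difficulty is that the noise power diverges in the white limit, so the field is never close in $L^2$ to a soliton. Even the construction of the noiseless flow on white noise has only recently been announced, for normal dispersion \cite{Deya}; we do not use it. Two tools take the place of a stability theory. The first compares the output law with that of linear noise. It strengthens the idea of \cite{KYK,YKK} by Gross's hypercontractivity argument \cite{Gross}, with weights like those of Oh, Quastel and Valk\'o \cite{OQV}; for related converses on classical channels see \cite{LHV}. The second is a conserved NLFT statistic that depends on the field only over a short range and responds exponentially to solitons. It is a Laplace transform of a standard conservation law for the diagonal Green's function, used for instance in \cite{HKV}.

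\section{The Master Equation and the Soliton Receiver}

\subsection{Waveform channel}

With anomalous dispersion and ideal distributed amplification, the field obeys, in the normalised units of \cite{Source},
\begin{equation}\label{eq:nlse}
iq_z+\tfrac12q_{tt}+|q|^2q=n(z,t),\qquad 0\le z\le L .
\end{equation}
Here $t\in\mathbb T=\mathbb R/T\mathbb Z$, and the frame length $T\ge1$ is arbitrary. The noise is circularly symmetric Gaussian with
\[
\Ex[n(z,t)n^*(z',t')]=2D\,\delta(z-z')\,k_B(t-t'),
\]
where $k_B$ is the periodisation of $\frac B2e^{-B|t|}$. Its spectrum is $S(\omega)=(1+\omega^2/B^2)^{-1}$ for $\omega\in(2\pi/T)\mathbb Z$, and $S$ also denotes the corresponding Fourier multiplier. The constants $D,L>0$ are fixed throughout. We write
\[
\nu=2Dz,\qquad N=2DL,\qquad F(q)=i\big(\tfrac12q_{tt}+|q|^2q\big).
\]
For functions, $\|\cdot\|$ is the $L^2$ norm. Logarithms are natural.

For each $B$ and each input in $L^2$, equation \eqref{eq:nlse} has a unique solution in $C([0,L];L^2)\cap L^4([0,L]\times\mathbb T)$ \cite{CM}. Let $P_K$ be the projection on $|\omega|\le K$. Let $q^K$ solve the finite-dimensional equation obtained by applying $P_K$ to the input, the drift $F$ and the noise. Then
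\begin{equation}\label{eq:galerkin}
q^K(L)\to q(L)\quad\text{in }L^2\text{ almost surely as }K\to\infty .
\end{equation}
Indeed, $v=q^K-P_Kq$ solves the linear Schr\"odinger equation with zero data and forcing $P_K(|q|^2q-|q^K|^2q^K)$. Bourgain's estimate \cite{Bourgain} bounds the norm of a linear solution in $\mathcal X=L^\infty_zL^2_t\cap L^4_{z,t}$ by the $L^2$ norm of its data and the $L^{4/3}_{z,t}$ norm of its forcing. On an interval starting at $z_0$ this gives
\[
\|v\|_{\mathcal X}\le C\|v(z_0)\|+C\big(\|q\|_{L^4}+\|v\|_{\mathcal X}+o(1)\big)^2\big(\|v\|_{\mathcal X}+o(1)\big).
\]
A continuity argument on finitely many intervals where $\|q\|_{L^4}$ is small yields \eqref{eq:galerkin}.

\subsection{Codes and transmitter}

An $(M,E,\epsilon)$ code is a list of smooth inputs $x_1,\dots,x_M$ with $\|x_m\|^2\le E$ such that, for all sufficiently large $B$, some decoder observing $q(L,\cdot)$ has average error probability at most $\epsilon$. The largest such $M$ is $M^*(E,\epsilon,T)$. The inputs must be fixed before $B$, since otherwise one could signal outside the noise band \cite{YKK,Kramer}. The SNR is $\rho=E/N$.

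Our codes use the fundamental soliton of energy $E$, cut off so that it fits in the frame:
\begin{equation}\label{eq:soliton}
x_E(t)=2\eta\sech(2\eta t)\,\xi(t),\qquad \eta=E/4 .
\end{equation}
Here $\xi$ is a fixed smooth function with $0\le\xi\le1$, equal to one on $[-\frac18,\frac18]$ and supported in $[-\frac14,\frac14]$. The transmitter may shift $x_E$ in time and frequency.

\subsection{NLFT receiver}

Let $\kappa$ be a spectral parameter with $k=\re\kappa\ge0$, and put
\[
Q=\begin{pmatrix}0&q\\-q^*&0\end{pmatrix},\qquad
\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
J=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]
The normalised Zakharov--Shabat transfer matrix solves $\partial_tG(t,t')=(Q-2\kappa J)G(t,t')$ with $G(t',t')=1$. Since $Q$ is anti-Hermitian, for $t\ge t'$ and every $q$,
\begin{equation}\label{eq:G}
\|G\|\le1,\qquad \|\partial_\kappa G\|\le2(t-t'),\qquad \det G=e^{-2\kappa(t-t')}.
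\end{equation}
For an interval $I=[t_-,t_+]$ and $t\in I$ define
\[
\phi(t)=G(t,t_-)e_1,\quad \chi(t)=e_1^{\mathsf T}G(t_+,t),\quad a_I(\kappa)=\chi\phi,\quad
\Pi=\frac{\phi\chi}{a_I},\quad \mu=\tr(\sigma_3\Pi)-1=-2\Pi_{22}.
\]
Then $\int_I\mu\,\dd t=\partial_\kappa a_I/a_I$. The zeros of $a_I$ are the soliton eigenvalues of $q$ restricted to $I$. For the uncut soliton on the line, $a=(\kappa-\eta)/(\kappa+\eta)$ \cite{ZS}.

Functional derivatives of $G$ with respect to $q$ and $q^*$ are, up to sign, ordered products of transfer matrices and matrix units. Moreover, $\phi$ and $\chi$ depend on disjoint parts of $I$. Hence
\begin{equation}\label{eq:kernels}
\text{$a_I$, the entries of $\phi\chi$, and all their derivative kernels are bounded by one.}
\end{equation}
We also have
\begin{equation}\label{eq:volterra}
\phi_1(t)=1-\iint_{t_-<t''<t'<t}q(t')\,e^{-2\kappa(t'-t'')}\,q^*(t'')\,\phi_1(t'')\,\dd t''\dd t' .
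\end{equation}
Thus $|\phi_1-1|\le\|q\|^2/(2k)$, and $|a_I|=|\phi_1(t_+)|\ge\frac12$ for $k>\|q\|^2$.

The receiver has a resolution time $s$ and a smooth window $w:\mathbb T\to[0,1]$. We set $\ell=s\eta$ and $\delta=1/\ell$, and always assume
\begin{equation}\label{eq:param}
8\log E\le\ell\le E^{1/9},\qquad w=1\text{ on }[-\tfrac12,\tfrac12],\qquad |w'|\le E^{-2},
\end{equation}
with $w$ supported on an arc of length at most $16E^2$, possibly the whole frame. A length of at most $4E^2$ is always possible: take $w\equiv1$ if $T\le4E^2$, and a bump otherwise. For any $k_0>\|q\|^2$ put
\begin{equation}\label{eq:Phi}
\langle f\rangle=\frac1{2\pi i}\int_{\re\kappa=k_0}e^{s\kappa}\Big(\frac\eta\kappa\Big)^4f(\kappa)\,\dd\kappa,
\qquad
\Phi(q)=\int_{\mathbb T}w(t)\,\langle\mu(t,\cdot)\rangle\,\dd t .
\end{equation}
Here $\mu(t,\cdot)$ is computed on any interval $I\supset[t-s,t+s]$; by Lemma~\ref{lem:cons} below the choice is immaterial. The statistic $\Phi$ is smooth on $L^2(\mathbb T)$ and is unchanged by a constant phase rotation of $q$. A soliton with eigenvalue $\eta$ contributes about $e^\ell$ to it, whereas the continuous spectrum, which lies on $\re\kappa=0$, is not amplified.

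\section{Main Results}

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $D$ and $L$, and we take $E$ large in terms of $D$ and $L$.

Let $\gamma$ be a centred circular Gaussian measure with covariance $\nu\tilde S$, where $\tilde S$ is a Fourier multiplier of finite rank with $0\le\tilde S\le1$. Let $q_\omega$ be the Fourier coefficients of $q$ in an orthonormal basis, let $\partial_\omega=\partial/\partial q_\omega$, and put
\[
\Delta=\sum_\omega\tilde S(\omega)\,\partial_\omega\bar\partial_\omega,\qquad
\Gamma(f,h)=\sum_\omega\tilde S(\omega)\re(\partial_\omega f\,\bar\partial_\omega h),\qquad \Gamma(f)=\Gamma(f,f).
\]
We use four standard facts.
\begin{itemize}
\item[(G1)] If $v$ is real and $Y=\int v^2\dd\gamma$, then $\int v^2\log v^2\dd\gamma\le Y\log Y+4\nu\int\Gamma(v)\dd\gamma$ \cite{Gross}.
\item[(G2)] A polynomial $X$ of degree $d$ satisfies $\gamma(|X|>y\|X\|_{L^2(\gamma)})\le C_d\exp(-c_dy^{2/d})$ \cite{Janson}.
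\item[(G3)] If $\gamma(\mathcal G)\ge\frac12$, then the $L^2$ distance from $q$ to $\mathcal G$ is at least $y$ with probability at most $e^{-y^2/\nu}$ \cite{Borell}.
\item[(G4)] For real $f,h$ with square-integrable gradients,
\[
\operatorname{Cov}(f,h)=2\nu\int_0^1\Ex\re\Big(\frac{\delta f}{\delta q^*}(g),\ \tilde S\,\frac{\delta h}{\delta q^*}(g_u)\Big)_{L^2}\dd u,
\]
where $g_u=ug+\sqrt{1-u^2}\,g'$ and $g,g'$ are independent with law $\gamma$ \cite{BGH}.
\end{itemize}
Let $\gamma_\nu^K$ and $\gamma_\nu$ have covariances $\nu P_KS$ and $\nu S$. They are the laws of the noise in a linear fibre. The first lemma says that an event which is rare enough for that noise is also rare in the nonlinear fibre.

\begin{lemma}\label{lem:comp}
Fix $T$ and a smooth input $x$ with $\|x\|^2\le E$. For all large $B$ and every $K$ there is a randomised stopping time $\tau$ with $\Pr(\tau\le L)\le\varepsilon_B$, where $\varepsilon_B$ is independent of $K$ and tends to zero as $B\to\infty$, such that
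\begin{equation}\label{eq:comp}
\Pr\big(q^K(z)\in\mathcal A,\ \tau>z\big)\le e^{\theta(E+2)}\,\gamma_\nu^K(\mathcal A)^{\alpha},
\qquad \alpha=\frac{\theta\nu}{1+\theta\nu},
\end{equation}
for all $0<z\le L$, $0<\theta\le1$ and Borel sets $\mathcal A$. Moreover, with $\nu=N$,
\begin{equation}\label{eq:comp2}
\Pr\big(q(L)\in\mathcal A\big)\le\varepsilon_B+e^{\theta(E+2)}\,\gamma_N(\mathcal A)^\alpha .
\end{equation}
\end{lemma}

\begin{IEEEproof}
In this proof $\tilde S=P_KS$, and constants may depend on $T$, $x$ and $E$, but not on $B$ or $K$. With $\nu$ as the evolution variable, the noise has generator $\Delta$. Define
\[
H=\|q\|^2+B^{-2}\|q_t\|^2,\qquad V=B^{-2}\Big(\int|q|^4\dd t-\frac2T\|q\|^4\Big).
\]
The measure $\gamma=\gamma^K_\nu$ has density $g\propto e^{-H/\nu}$, and $\partial_\nu g=\Delta g$. The drift $P_KF$ is divergence free and conserves both $\|q\|^2$ and $H-V$.

\emph{Step 1: a monotone quantity.} Kill the process at the rate $c=3|V|+|\Delta V|+\Gamma(V)$ per unit of $\nu$, and let $\zeta$ be the distance at which this happens. For the moment also kill it on leaving a large ball. Its density $u$ is then a classical solution of a Dirichlet problem and vanishes linearly at the boundary, which justifies the integrations by parts below. Put
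\[
f=u/g,\qquad p=1+\theta\nu,\qquad v=f^{p/2}e^{-\theta V/2},\qquad Y=\int v^2\dd\gamma .
\]
The function $v^2g$ is a $\nu$-dependent constant times $u^pe^{\theta(H-V)}$. Hence the drift does not contribute to $Y'=\dd Y/\dd\nu$, and
\[
Y'=\int\big[-p(p-1)f^{p-2}\Gamma(f)+\theta f^p\log f-pcf^p\big]e^{-\theta V}\dd\gamma+\int f^p\Delta e^{-\theta V}\dd\gamma .
\]
We substitute
\begin{gather*}
p(p-1)f^{p-2}\Gamma(f)e^{-\theta V}\ge\frac{4\theta\nu}p\Big[\Gamma(v)+\frac\theta2\Gamma(v^2,V)\Big],\qquad
\int\Gamma(v^2,V)\dd\gamma=-\int v^2\Big(\Delta V-\frac{2V}\nu\Big)\dd\gamma,\\
p\log f=\log v^2+\theta V,\qquad \Delta e^{-\theta V}=\big(\theta^2\Gamma(V)-\theta\Delta V\big)e^{-\theta V},
\end{gather*}
where the second relation uses that $V$ is homogeneous of degree four. The result is
\[
Y'\le\frac\theta p\int\big[v^2\log v^2-4\nu\Gamma(v)\big]\dd\gamma
+\int v^2\Big[-\frac{3\theta^2}pV+\theta\,\frac{p-2}p\,\Delta V+\theta^2\Gamma(V)-pc\Big]\dd\gamma .
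\]
The last bracket is nonpositive. By (G1), $Y'\le(\theta/p)Y\log Y$, so $Y^{1/p}$ is nonincreasing.

For small $\nu$ the heat-kernel bound gives $u\le C'\nu^{-n}$, where $n$ is the number of modes and $C'$ is independent of $\nu$. Thus $f^{p-1}\le(C'')^{\theta\nu}e^{\theta H}$ with $C''$ independent of $\nu$. For large $B$ it follows that
\[
\limsup_{\nu\to0}Y\le e^{\theta(H-V)(P_Kx)}\le e^{\theta(E+1)} .
\]
H\"older's inequality, followed by letting the ball grow, now gives
\begin{equation}\label{eq:killed}
\Pr\big(q^K(z)\in\mathcal A,\ V(q^K(z))\le1,\ \zeta>z\big)\le e^{\theta(E+2)}\gamma^K_\nu(\mathcal A)^\alpha .
\end{equation}

\emph{Step 2: the stopping time.} Put $K_j=2^jB$, $V_0=V\circ P_{K_0}$ and $V_j=V\circ P_{K_j}-V\circ P_{K_{j-1}}$ for $j\ge1$. On the truncated space, $V=\sum_jV_j$ is a finite sum. Let $\tau$ be the minimum of $\zeta$ and the first distance at which $|V_j|\ge K_j^{-1/4}$ for some $j$. For large $B$ we have $|V|\le1$ before $\tau$, so \eqref{eq:killed} implies \eqref{eq:comp}.

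Write $\|\cdot\|_*$ for the norm of $L^2(\gamma_1^K)$. For a homogeneous polynomial $X$ of degree $1\le d\le6$, (G2) gives $\gamma^K_\nu(|X|>y\|X\|_*)\le C_d\exp(-c_dy^{2/d}/\nu)$. By \eqref{eq:comp} with $\theta=1$, uniformly in $0<z\le L$,
\begin{equation}\label{eq:poly}
\Ex\big[|X(q^K(z))|^m;\ \tau>z\big]\le C_m\|X\|_*^m\qquad(m\ge1).
\end{equation}

\emph{Step 3: stopping is unlikely.} In Fourier variables,
\[
V=\frac1{TB^2}\Big(\sum_{\substack{\omega_1+\omega_3=\omega_2+\omega_4\\ \omega_1\ne\omega_2,\omega_4}}q_{\omega_1}q^*_{\omega_2}q_{\omega_3}q^*_{\omega_4}-\sum_\omega|q_\omega|^4\Big).
\]
Distinct monomials of the first sum are orthogonal, and $\Delta$ annihilates each of them. Since $\sum_\omega S\le CB$ and $\sum_{|\omega|>K_{j-1}}S\le CB^2/K_j$, we obtain
\[
\|V_j\|_*^2\le\frac C{K_j},\qquad \|V\|_*^2\le\frac CB,\qquad
\|\Delta V\|_*\le\frac C{B^2}\sum_\omega S^2\le\frac CB,\qquad
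\|\Gamma(V)\|_*\le\frac C{B^4}\Big(\sum_\omega S\Big)^3\le\frac CB .
\]
By \eqref{eq:poly}, $\Pr(\tau=\zeta\le L)=2D\,\Ex\int_0^{\tau\wedge L}c\,\dd z\le CB^{-1/2}$.

Next, $V_j$ involves only frequencies up to $K_j$. Its It\^o drift is therefore a sum of three homogeneous polynomials, of degrees $2$, $4$ and $6$, each bounded by a fixed power of $K_j$ times $C(1+\|q\|_{L^3})^6$. The same bound holds for $\Gamma(V_j)$. The Gaussian moments of $\|q\|_{L^3}/\sqrt B$ are bounded, so all these polynomials have $\|\cdot\|_*\le CK_j^{C_1}$ with an absolute $C_1$. Also $|V_j(P_Kx)|\le C/K_j$, because $x$ is smooth. It\^o's formula, H\"older's inequality and \eqref{eq:poly} give
\[
\Ex\,V_j\big(q^K(\tau\wedge L)\big)^{2m}\le C_mK_j^{-m+1+C_1}.
\]
Take an integer $m\ge2C_1+4$. By Markov's inequality, $V_j$ causes stopping by distance $L$ with probability at most $C/K_j$. Summing over $j$ shows that $\varepsilon_B=CB^{-1/2}$ will do.

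Finally, for compact $\mathcal A$ apply \eqref{eq:comp} to an open neighbourhood of $\mathcal A$. Let $K\to\infty$, using \eqref{eq:galerkin} and the weak convergence of $\gamma^K_N$ to $\gamma_N$, and then shrink the neighbourhood. This proves \eqref{eq:comp2} for compact sets, and inner regularity extends it to Borel sets.
\end{IEEEproof}

The next two lemmas are deterministic. Creating an eigenvalue at $\kappa$ from the zero field takes energy $4\re\kappa$. The first of them shows that nearly as much is needed from any background with $|a_I(\kappa)|$ close to one, however large the energy of that background.

\begin{lemma}\label{lem:cost}
Let $g,h\in L^2(I)$, $k=\re\kappa>0$, $a_I(\kappa;g)\neq0$ and $\beta=(-\log|a_I(\kappa;g)|^2)^{1/2}$. Then
\[
|a_I(\kappa;g+h)|\ge\frac{4k-\|h\|^2}{4k+\|h\|^2}-4\beta .
\]
\end{lemma}

\begin{IEEEproof}
First let $g=0$ and $h\ne0$. By \eqref{eq:volterra}, $a_I=1-\|h\|^2/(2\kappa)+o(1/\kappa)$ as $\kappa\to+\infty$. So $(1+a_I)/(1-a_I)$ has positive real part in the right half-plane and is asymptotic to $4\kappa/\|h\|^2$. By the Herglotz representation its real part is at least $4k/\|h\|^2$. Hence $(1+|a_I|)/(1-|a_I|)\ge4k/\|h\|^2$, which is the claim. (This case also follows from the classical trace formula.)

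In general, let $\phi$ belong to $g$ and put $b=|\phi_2|/|\phi|$. Since $(\log|\phi|^2)'=-4kb^2$,
\[
4k\|b\|^2\le\beta^2,\qquad b(t_+)^2\le1-|a_I(\kappa;g)|^2\le\beta^2 .
\]
Let $U(t)\in SU(2)$ have first column $\phi/|\phi|$, and write the solution belonging to $g+h$ as $U\psi$. Then
\[
\psi'=(\Xi-2k\tilde J)\psi,\qquad \psi(t_-)=e_1,\qquad \tilde J=U^{-1}JU,
\]
with $\Xi$ anti-Hermitian. When $h=0$ the vector $\psi$ stays parallel to $e_1$, so $\Xi_{21}=2k\tilde J_{21}$. Adding $h$ changes $\Xi$ by a matrix of norm $|h|$. Therefore $|\Xi_{21}|\le|h|+2kb$ and $\|\Xi_{21}\|\le\|h\|+\beta\sqrt k$.

Let $G^0$ be the propagator of $\Xi-2kJ$. A diagonal unitary factor removes the diagonal of $\Xi$, so the first case applies to $G^0$. The function $y\mapsto(4k-y^2)/(4k+y^2)$ is decreasing for $y\ge 0$, with Lipschitz constant at most $k^{-1/2}$. Thus
\[
|G^0_{11}(t_+,t_-)|\ge\frac{4k-\|h\|^2}{4k+\|h\|^2}-\beta .
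\]
With $\chi^0(t)=e_1^{\mathsf T}G^0(t_+,t)$, Duhamel's formula reads
\[
\psi_1(t_+)-G^0_{11}(t_+,t_-)=-2k\int_I\chi^0\big[(1-J)\tilde J-J(1-\tilde J)\big]\psi\,\dd t .
\]
Both products in the bracket have norm $b$, so the integrand is at most $b(|\tilde J\psi|+|\chi^0J|)$ in modulus. From $(|\psi|^2)'=-4k|\tilde J\psi|^2$ and $(|\chi^0|^2)'=4k|\chi^0J|^2$, each of $\tilde J\psi$ and $\chi^0J$ has $L^2$ norm at most $(4k)^{-1/2}$. The right-hand side is therefore at most $2\sqrt k\|b\|\le\beta$ in modulus. Finally,
\[
|a_I(\kappa;g+h)|=|(U\psi)_1(t_+)|\ge|\psi_1(t_+)|-2b(t_+),
\]
and the three errors add up to at most $4\beta$.
\end{IEEEproof}

\begin{lemma}\label{lem:cons}
The quantities $\langle\Pi(t,\cdot)\rangle$ and $\langle\kappa\Pi(t,\cdot)\rangle$ are the same for all $I\supset[t-s,t+s]$. For smooth $q$, the derivative of $\Phi$ along the noiseless NLSE is
\begin{equation}\label{eq:flux}
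\Phi'(q)[F(q)]=-i\int_{\mathbb T}w'(t)\,\big\langle2\kappa\mu+\tr(Q\Pi)\big\rangle\,\dd t .
\end{equation}
\end{lemma}

\begin{IEEEproof}
A holomorphic function that is $O(|\kappa|^2e^{-2ks})$ for large $k$ is annihilated by $\langle\cdot\rangle$, as one sees by letting $k_0\to\infty$. Changing $t_-$ replaces $\phi(t)$ by a vector $\tilde\phi(t)$. Both are images under $G(t,t-s)$ of vectors of norm at most one, so $|\det(\phi,\tilde\phi)|\le e^{-2ks}$ by \eqref{eq:G}. The two projectors then differ in norm by
\[
\frac{|\det(\phi,\tilde\phi)|\,|\chi|^2}{|\chi\phi|\,|\chi\tilde\phi|}\le4e^{-2ks}.
\]
The same holds for $t_+$, which proves the first claim.

The equation $q_z=F(q)$ is the compatibility condition of $\kappa\sigma_3+Q$ with
\[
A=i\kappa^2\sigma_3+i\kappa Q+\tfrac i2\sigma_3(Q_t-Q^2).
\]
Hence $\partial_zG(t,t')=A(t)G-GA(t')$ along the noiseless flow. The terms containing $A(t_\pm)$ perturb $\phi$ and $\chi$ by solutions of the $t$-equation of size $O(|\kappa|^2)$. The determinant argument therefore gives $\Pi_z=[A,\Pi]+O(|\kappa|^2e^{-2ks})$, and the remainder can be dropped inside $\langle\cdot\rangle$. Using also $\Pi_t=[\kappa\sigma_3+Q,\Pi]$, we find
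\[
\mu_t=2\tr(\sigma_3Q\Pi),\qquad
\partial_t\tr(Q\Pi)=\tr(Q_t\Pi)-\kappa\mu_t,\qquad
\tr(\sigma_3[A,\Pi])=i\kappa\mu_t+i\tr(Q_t\Pi).
\]
Thus $\partial_z\langle\mu\rangle=i\,\partial_t\langle2\kappa\mu+\tr(Q\Pi)\rangle$. Integration against $w$ gives \eqref{eq:flux}.
\end{IEEEproof}

We now estimate how often noise imitates a soliton. Call the measure $\gamma$ \emph{admissible} if $0<\nu\le N$ and the convolution kernel of $\tilde S$ has $L^1$ norm at most $2$. The kernel of $P_KS$ converges uniformly to $k_B$, whose $L^1$ norm is one. So $\gamma^K_\nu$ and all its frequency shifts are admissible once $K$ is large in terms of $B$ and $T$. Define
\[
R_I=\max\Big\{\frac\eta2,\ \sup\Big\{\re\kappa-\frac1s\log\Big(1+\frac{|\im\kappa|}\eta\Big):\ \re\kappa>0,\ |a_I(\kappa)|<\delta\Big\}\Big\}.
\]
This is finite by \eqref{eq:volterra}. It measures the largest approximate eigenvalue in $I$, with a discount for distant frequencies.

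\begin{lemma}\label{lem:tail}
Let $\gamma$ be admissible. For every interval $I$ and $\re\kappa\ge0$,
\begin{equation}\label{eq:mean}
\Big|\int a_I(\kappa)\,\dd\gamma-1\Big|\le2\nu|I| .
\end{equation}
If $j\in\{1,2\}$, the intervals $I_1,\dots,I_j$ do not overlap and have length at most $6s$, and $r\ge\eta/2$, then
\begin{equation}\label{eq:tail}
\gamma\big(R_{I_1}>r,\dots,R_{I_j}>r\big)\le\big(4e^{-4(1-12\delta)r/\nu}\big)^j .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The $\nu$-derivative of the mean of $a_I$ is the mean of $\Delta a_I$, and $|\Delta a_I|\le2|I|$ by \eqref{eq:kernels}. This proves \eqref{eq:mean}.

Fix points $\kappa_1,\dots,\kappa_j$ in the right half-plane. If the number $\beta$ of Lemma~\ref{lem:cost} exceeds $\delta$, then $1-|a_I|>\delta^2/3$. By \eqref{eq:mean}, this has probability at most $36Ns/\delta^2=36N\ell^3/\eta\le\frac14$. So the set $\mathcal G$ of fields with $\beta\le\delta$ for each pair $(I_i,\kappa_i)$ has measure at least $\frac12$. Suppose that $|a_{I_i}(\kappa_i;q)|\le2\delta$ and $g\in\mathcal G$. By Lemma~\ref{lem:cost}, $q-g$ has energy at least $4(1-12\delta)\re\kappa_i$ on $I_i$. Hence (G3) gives
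\begin{equation}\label{eq:point}
\gamma\big(|a_{I_i}(\kappa_i)|\le2\delta\text{ for all }i\le j\big)\le\prod_{i\le j}e^{-4(1-12\delta)\re\kappa_i/\nu}.
\end{equation}

Take a square grid of spacing $d=\delta/(24s)$. If $R_I>r$, there is a point $\kappa$ with $|a_I(\kappa)|<\delta$ and $\re\kappa>r+s^{-1}\log(1+|\im\kappa|/\eta)$. Round its real part up and its imaginary part towards zero. The resulting grid point satisfies the last inequality too, and has $|a_I|\le2\delta$ by \eqref{eq:G}. The sum of $e^{-4(1-12\delta)\re\kappa/\nu}$ over all grid points satisfying that inequality is at most
\[
\frac{e^{-4(1-12\delta)r/\nu}}{1-e^{-3d/N}}\sum_{m\in\mathbb Z}\Big(1+\frac{|m|d}\eta\Big)^{-3/(sN)}\le4e^{-4(1-12\delta)r/\nu},
\]
because $d$, $1/s$ and $d/(\eta s)=\eta/(24\ell^3)$ are all large. A union bound in \eqref{eq:point} proves \eqref{eq:tail}.
\end{IEEEproof}

The four lemmas combine to show that a transmitted soliton is still visible at the end of the fibre.

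\begin{lemma}\label{lem:survive}
Assume \eqref{eq:param}. Let the input be $e^{i\omega(t-t_0)}x_E(t-t_0)$ with $\omega\in(2\pi/T)\mathbb Z$, and put $\tilde q(z,t)=e^{-i\omega t}q(z,t+t_0+\omega z)$. Then
\[
\limsup_{B\to\infty}\ \Pr\Big(\big|e^{-\ell}\Phi(\tilde q(L))-1\big|>\ell^4E^{-1/2}\Big)\lesssim\ell^{-1/2}.
\]
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: the input.} For $q=x_E$ and $I=[-\frac12,\frac12]$, the density $\mu$ vanishes for $|t|>\frac14$. Lemma~\ref{lem:cons} thus gives $\Phi(x_E)=\langle\partial_\kappa a_I/a_I\rangle$. The cutoff in \eqref{eq:soliton} changes the soliton by $O(e^{-\eta/4})$ in $L^1$, so by \eqref{eq:kernels}
\[
a_I=\frac{\kappa-\eta}{\kappa+\eta}+O(e^{-\eta/4})\qquad(\re\kappa\ge0).
\]
We may therefore move the contour to $\re\kappa=2\eta$. Cauchy's estimate for the error and the residues at $\pm\eta$ and $0$ give
\begin{equation}\label{eq:input}
\Phi(x_E)=\Big\langle\frac1{\kappa-\eta}-\frac1{\kappa+\eta}\Big\rangle+O(e^{2\ell-\eta/4})=e^\ell+O(\ell^3).
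\end{equation}

\emph{Step 2: pointwise bounds.} Divide $\mathbb T$ into equal cells of length between $s$ and $2s$. A \emph{block} $I$ consists of three consecutive cells, and $I^\circ$ is its middle cell. We keep the blocks for which $I^\circ$ meets the support of $w$; there are at most $E^3$ of them. For $t\in I^\circ$ we compute $\Pi$ on $I$. Put
\[
Z=\sum_Ie^{sR_I}.
\]
On the curve $\kappa=R_I+s^{-1}\log(1+|y|/\eta)+iy$, $y\in\mathbb R$, and to its right, we have $|a_I|\ge\delta$. The contour in \eqref{eq:Phi} can be moved to this curve, also after differentiating with respect to $q$ or $q^*$. On the curve, $|e^{s\kappa}|=e^{sR_I}(1+|y|/\eta)$ and $|\kappa|\gtrsim\eta+|y|$. Hence, for all integrands that occur below,
\begin{equation}\label{eq:contour}
|f(\kappa)|\le C_f\,|\kappa|/\eta\ \text{ on the curve}\quad\Longrightarrow\quad|\langle f\rangle|\lesssim C_f\,\eta\,e^{sR_I}.
\end{equation}
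By \eqref{eq:kernels}, the $j$th derivative kernels of $\mu$ are supported in $I^j$ and are $O(\ell^{j+1})$ on the curve, for $j=0,1,2$. Let $\nabla\Phi$ be the pair $(\delta\Phi/\delta q,\,\delta\Phi/\delta q^*)$, and let $\Delta$ belong to an admissible measure. Then
\begin{equation}\label{eq:bounds}
|\Phi|\lesssim\ell^2Z,\qquad\|\nabla\Phi\|\lesssim\sqrt s\,\ell^3Z,\qquad|\Delta\Phi|\lesssim s\,\ell^4Z .
\end{equation}
In the same way, \eqref{eq:flux} gives
\begin{equation}\label{eq:fluxbound}
|\Phi'(q)[F(q)]|\lesssim E^{-1}(\ell^2+\ell\Lambda)Z,
\end{equation}
where
\[
\Lambda=\max_I\ \sup_{\re\kappa\ge\eta/2}\frac\eta{|\kappa|}|X_I(\kappa)|,\qquad
X_I(\kappa)=E^2\int_{I^\circ}w'\,\chi Q\phi\,\dd t .
\]

\emph{Step 3: the size of $Z$.} From now on all quantities are evaluated at $\tilde q^K(z)$, the shifted version of $q^K(z)$, with $K$ large. We write $\Pr_\tau$ and $\Ex_\tau$ for restrictions to $\{\tau>z\}$. The shift maps $\gamma^K_\nu$ to an admissible measure $\gamma$.

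Let $R^{(1)}=\max_IR_I$, and let $R^{(2)}$ be the maximum of $\min(R_I,R_{I'})$ over non-overlapping pairs of blocks. A block overlaps at most four others, so
\[
Z\le5e^{sR^{(1)}}+E^3e^{sR^{(2)}}.
\]
Apply \eqref{eq:comp} with $\theta=s$ to the union bound from \eqref{eq:tail}. We have $sE=4\ell$, $sN\le\delta$ and $(4E^3)^{2sN}\lesssim1$. Therefore
\[
\Pr\nolimits_\tau\big(R^{(j)}>r\big)\lesssim\exp\big(4\ell-4j(1-13\delta)sr\big)\qquad(r\ge\eta/2,\ j=1,2).
\]
Since $\delta\ell=1$, the variable $sR^{(j)}$ exceeds $\ell/j+y$ with probability $O(e^{-3y})$ for $y\ge0$. As $E^3\le e^{\ell/2}$,
\begin{equation}\label{eq:Z}
\Ex_\tau Z^2\lesssim e^{2\ell}.
\end{equation}

\emph{Step 4: the size of $\Lambda$.} By \eqref{eq:kernels}, $X_I=\int_{I^\circ}(qf_1+q^*f_2)\,\dd t$, where $f_1$, $f_2$ and all their derivative kernels are bounded by one. For even $m$, expand $\int|X_I|^m\dd\gamma$ and remove the $m$ explicit factors $q$ or $q^*$ by Gaussian integration by parts. A pair of these factors contracted with each other contributes at most $4\nu s$. An unpaired factor differentiates one of the $m$ functions $f_i$ or $f_i^*$ and contributes at most $4m\nu s$. There are at most $\binom m{2j}m^j$ ways to form $j$ pairs, so
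\[
\|X_I(\kappa)\|_{L^m(\gamma)}\le2\big(\sqrt{4m\nu s}+4m\nu s\big).
\]
The function $|\eta X_I/\kappa|^m$ is subharmonic in $\kappa$. Its supremum over $\re\kappa\ge\eta/2$ is thus at most $16/(\pi\eta^2)$ times its integral over $\re\kappa\ge\eta/4$. For $m\ge4$ this yields
\[
\int\Lambda^m\dd\gamma\le E^3C^m\big(\sqrt{m\nu s}+m\nu s\big)^m .
\]
Now use \eqref{eq:comp} with $\theta=1/E$, so that $\alpha=\nu/(E+\nu)$, and let $m$ be the least even integer with $m\alpha\ge4$. Then $m\nu s\lesssim\ell$ and $E^{3\alpha}\lesssim1$. Hence $\Pr_\tau(\Lambda>y)\lesssim(\ell/y)^4$, and
\begin{equation}\label{eq:Lambda}
\Ex_\tau\Lambda^2\lesssim\ell^2 .
\end{equation}

\emph{Step 5: propagation.} The drift of $\tilde q^K$ is $F(\tilde q^K)+\frac i2\omega^2\tilde q^K-e_K$, where $\|e_K\|=\|(1-P_K)(|q^K|^2q^K)\|$. The phase rotation does not change $\Phi$. The homogeneous sextic polynomial $\|e_K\|^2$ tends to zero in $L^2(\gamma_1^K)$ as $K\to\infty$, because the Fourier truncations of a field with law $\gamma_1$ converge in $L^6(\mathbb T)$ with all moments. By \eqref{eq:poly}, \eqref{eq:bounds} and \eqref{eq:Z}, the contribution of $e_K$ to $\Phi$ vanishes in this limit.

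It\^o's formula leaves a martingale, the term $2D\Delta\Phi$ and the flux term. They are bounded, in that order, by \eqref{eq:bounds}--\eqref{eq:Lambda}:
\[
\limsup_{K\to\infty}\Ex\big|\Phi(\tilde q^K(\tau\wedge L))-\Phi(x_E)\big|
\lesssim\big(\sqrt s\,\ell^3+s\,\ell^4+E^{-1}\ell^2\big)e^\ell\lesssim\ell^{7/2}E^{-1/2}e^\ell .
\]
The lemma follows from Markov's inequality, \eqref{eq:input}, \eqref{eq:galerkin} and $\Pr(\tau\le L)\le\varepsilon_B$.
\end{IEEEproof}

The first consequence concerns the modulation format of \cite{Source}.

\begin{theorem}\label{th:amp}
Let $0<\epsilon<1$. There are constants $\rho_0$ and $C$, depending only on $D$, $L$ and $\epsilon$, with the following property. For all $T\ge1$ and $\rho=E/N\ge\rho_0$ there is an $(M,E,\epsilon)$ code whose codewords are single solitons \eqref{eq:soliton} differing only in the amplitude parameter, and
\[
\log M\ge\tfrac12\log\rho-3\log\log\rho-C .
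\]
\end{theorem}

\begin{IEEEproof}
Use energies $4\eta_m\in[E/2,E]$, the resolution $s=64E^{-1}\log E$, and one window $w$ chosen for $E$ with support of length at most $4E^2$. Then \eqref{eq:param} and the support condition hold for every codeword. The statistic $\eta^{-4}\Phi$ depends only on $s$ and $w$, so the receiver can compute it. By Lemma~\ref{lem:survive}, for large $B$ the logarithm of its modulus equals
\[
s\eta_m-4\log\eta_m+O(E^{-1/2}\log^4E),
\]
except with probability $O((\log E)^{-1/2})$. The function $s\eta-4\log\eta$ has slope at least $s/2$ in the range used. Levels spaced by a large multiple of $\sqrt E\log^3E$ can therefore be told apart.
\end{IEEEproof}

The main result is that keying the frequency or the position of the soliton does exponentially better, and that to first order no waveforms improve on it.

\begin{theorem}\label{th:main}
Let $D,L>0$ and $0<\epsilon<1$. There are constants $\rho_0$ and $C$, depending only on $D$, $L$ and $\epsilon$, such that for all $T\ge1$ and $\rho=E/N\ge\rho_0$,
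\begin{equation}\label{eq:main}
\rho-\rho^{9/10}\le\log M^*(E,\epsilon,T)\le\rho+C\sqrt\rho .
\end{equation}
The lower bound is attained by frequency shifts of the single soliton $x_E$. If $T\ge e^\rho$, it is also attained by time shifts of $x_E$ on one carrier. In particular, for every average power $\mathcal P>0$,
\begin{equation}\label{eq:capacity}
\lim_{T\to\infty}\frac1T\log M^*(\mathcal PT,\epsilon,T)=\frac{\mathcal P}N .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Take $\theta=1/(N\sqrt\rho)$ in \eqref{eq:comp2}. For large $\rho$ and every smooth input of energy at most $E$,
\begin{equation}\label{eq:final}
\Pr\big(q(L)\in\mathcal A\big)\le\varepsilon_B+e^{\sqrt\rho+1}\,\gamma_N(\mathcal A)^{1/(1+\sqrt\rho)}.
\end{equation}

\emph{Upper bound.} Apply \eqref{eq:final} to each codeword and its decoding set. These sets are disjoint, so their $\gamma_N$-measures sum to at most one. Averaging, using concavity and letting $B\to\infty$ gives
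\[
1-\epsilon\le e^{\sqrt\rho+1}M^{-1/(1+\sqrt\rho)},
\]
which is the upper bound in \eqref{eq:main}.

\emph{The code.} Let $\ell=E^{1/9}$ and $M=\lceil\exp(\rho-\rho^{9/10})\rceil$, and let $w$ have support of length at most $4E^2$. Message $m$ is sent as $e^{i\omega_m(t-t_m)}x_E(t-t_m)$. For position keying, $\omega_m=0$ and $t_m=5mE^2$, which fits in the frame when $T\ge e^\rho$. For frequency keying, $t_m=0$ and $\omega_m=m\Omega$, with a large $\Omega\in(2\pi/T)\mathbb Z$ chosen below. From the output $y$ the receiver computes
\[
\Phi_m(y)=\Phi\big(e^{-i\omega_mt}y(t+t_m+\omega_mL)\big).
\]
Test $m$ \emph{fires} if $|\Phi_m|>e^\ell/2$. The receiver declares $m$ if test $m$ is the only one that fires. By Lemma~\ref{lem:survive}, for large $B$ the correct test fires with probability $1-O(E^{-1/18})$.

\emph{False alarms in linear noise.} Let $\Psi_m\in[0,1]$ be a smooth function of $\Phi_m$, equal to one for $|\Phi_m|\ge e^\ell/2$ and to zero for $|\Phi_m|\le e^\ell/4$. If $\Psi_m\ne0$, then by \eqref{eq:bounds} some block of test $m$ has $R_I>r$, where $r=\eta(1-4\delta\log E)$. Since $\rho\,\delta\log E=o(\rho^{9/10})$, inequality \eqref{eq:tail} gives, for large $K$,
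\[
\int\Psi_m\,\dd\gamma^K_N\le4E^3e^{-4(1-12\delta)r/N}\le p_0,\qquad p_0=\exp\big(-\rho+\tfrac14\rho^{9/10}\big).
\]
We claim that
\begin{equation}\label{eq:pair}
\int\Psi_m\Psi_{m'}\,\dd\gamma^K_N\le2p_0^2\qquad(m\ne m').
\end{equation}
For position keying, the blocks of different tests do not overlap, and \eqref{eq:pair} follows from \eqref{eq:tail} with $j=2$.

For frequency keying we bound the covariance. Let $C_E$ denote constants that depend only on $E$, $D$ and $L$. Let $f$ be either component of $\nabla\Phi$, and take expectations under an admissible measure. By \eqref{eq:tail} and \eqref{eq:bounds}, $\Ex Z^4\le C_E$ and $\Ex\|f\|^2\le C_E$.

Consider the kernel $\delta\mu(t)/\delta q(t')$ or $\delta\mu(t)/\delta q^*(t')$ on a block $I$, and move $t'$ to $t'+h$ with $0<h<s$. Unless $t$ or an endpoint of $I$ lies in between, this only commutes a matrix unit past $G(t'+h,t')$. On the curve used in \eqref{eq:contour}, the kernel therefore changes by at most
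\[
C_E\|G(t'+h,t')-1\|\le C_E\big(2|\kappa|h+\|G_0(t'+h,t')-1\|\big),
\]
where $G_0$ is $G$ at $\kappa=0$. The exceptional values of $t$ and $t'$ have measure $O(h)$. By \eqref{eq:contour},
\[
\|f(\cdot+h)-f\|^2\le C_EZ^2\Big(h+\sum_I\int_I\|G_0(t'+h,t')-1\|^2\dd t'\Big).
\]
Since $G_0\in SU(2)$, the integrand equals $2-2\re a_{[t',t'+h]}(0)$. It is at most $4$, and its mean is at most $4Nh$ by \eqref{eq:mean}. The Cauchy--Schwarz inequality gives $\Ex\|f(\cdot+h)-f\|^2\le C_E\sqrt h$. Averaging over $0<h<4/\Omega$ shows that the mean energy of $f$ at frequencies $|\omega|\ge\Omega/2$ is at most $C_E\Omega^{-1/2}$.

Thus $\delta\Psi_m/\delta q^*$ has mean energy at most $C_E$, of which at most $C_E\Omega^{-1/2}$ lies outside the band $|\omega-\omega_m|<\Omega/2$. These bands are disjoint for different $m$, and $P_KS$ is a Fourier multiplier bounded by one. By (G4),
\[
|\operatorname{Cov}(\Psi_m,\Psi_{m'})|\le C_E\Omega^{-1/4}.
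\]
Choosing $\Omega$ so that the right-hand side is at most $p_0^2$ proves \eqref{eq:pair}. This choice does not depend on $B$ or $K$.

\emph{False alarms in the fibre.} Let $\mathcal A_m$ be the set of outputs on which test $m$ and at least one other test fire. It is open, so by \eqref{eq:pair}
\[
\gamma_N(\mathcal A_m)\le\liminf_{K\to\infty}\gamma_N^K(\mathcal A_m)\le2Mp_0^2\le4\exp\big(-\rho-\tfrac12\rho^{9/10}\big).
\]
By \eqref{eq:final}, when $m$ is sent the output falls in $\mathcal A_m$ with probability at most $\varepsilon_B+C\exp(-\frac12\rho^{2/5})$. For $\rho\ge\rho_0$ and all large $B$, every message therefore has error probability below $\epsilon$. This proves \eqref{eq:main}. As $\rho_0$ and $C$ do not depend on $T$, setting $E=\mathcal PT$ gives \eqref{eq:capacity}.
\end{IEEEproof}

\section{Conclusions}

The per soliton capacity was found to first order for the focusing NLSE on a periodic frame, in the white limit of Lorentzian ASE noise and with no bandwidth or peak-power constraint. A soliton of energy $E$ carries $(1+o(1))E/N$ nats, and no other waveform carries more to this order. In this setting the minimum energy per bit is Shannon's value $N\log2$, whatever the length of the fibre and the strength of the noise. The amplitude alone carries at least $(\frac12-o(1))\log\mathrm{SNR}$ nats, as the noncentral chi-squared model predicts.

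In \eqref{eq:capacity} the bandwidth grows with the frame length. It remains open whether the same value is reached in the opposite order, with an endless stream of colliding solitons sent in a fixed band that is widened afterwards. The exact second-order term in \eqref{eq:main} is also left open.

\end{document}
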